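\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\begin{document}
\title[Independence is the worst case]{Nonparametric Drift Estimation from Correlated Copies: Independence Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $N$ copies of a diffusion process on a fixed time interval. The drift is the sum of a function of time and a function $b$ of the state, and the driving Brownian motions are correlated. The available risk bounds deteriorate as the correlations grow. We prove that this loss can be avoided for $b$. Up to an additive constant, and on the region visited by the copies, a $\beta$-H\"older function $b$ is estimated at the rate $N^{-2\beta/(2\beta+1)}$ of independent copies. The only condition on the correlation matrix is that its smallest eigenvalue exceeds a negative power of $N$ depending on $\beta$, so that all the correlations may tend to $1$. Among these matrices, the identity is least favourable up to a constant factor. For some of them $b$ is estimated at a nearly parametric rate, although the function of time has no consistent estimator. An adaptive estimator and lower bounds are also given.
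\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Consider $T>0$, an integer $N\geqslant 2$, and the processes $X^1,\dots,X^N$ solving
\begin{equation}\label{model}
X_t^i=b_0(t)+\int_0^t b(X_u^i)du+Z_t^i\ ;\quad t\in[0,T],
\end{equation}
where $\mathbf Z=(Z^1,\dots,Z^N)$ is a Brownian motion with $\E(Z_t^iZ_t^{i'})=\Gamma^{i,i'}t$, and $\Gamma$ is a correlation matrix. The functions $b_0$ and $b$ are unknown and Lipschitz continuous, and $b_0(0)=0$. A constant can be moved from $b$ to $b_0'$, so we normalize $b(0)=0$. The process $\X=(X^1,\dots,X^N)$ is observed continuously. Hence $\Gamma$ can be read from its quadratic covariation.

For $b=0$, (\ref{model}) is the model of Marie \cite{M25} with Brownian noise. There, the projection estimator of $b_0'$ in dimension $m$ has a variance of order at most $m\mathfrak R_N$, where
\[
\mathfrak R_N=\frac1{N^2}\sum_{i,i'=1}^N|\Gamma^{i,i'}|.
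\]
Thus $1/\mathfrak R_N$ takes the place of the sample size. A loss of this kind is unavoidable for $b_0$. Indeed, when $b=0$, Girsanov's theorem shows that $\one^*\Gamma^{-1}\X/(\one^*\Gamma^{-1}\one)$ is a sufficient statistic, and it equals $b_0$ plus a Brownian motion of variance $1/(\one^*\Gamma^{-1}\one)$ per unit of time.

Drift functions of the state are estimated from independent copies in Comte and Genon-Catalot \cite{CGC20} and Denis et al. \cite{DDM21}, and the rate for the smoothness $\beta$ is $N^{-2\beta/(2\beta+1)}$. For correlated copies, Comte and Marie \cite{CM23} study an estimator which does not use $\Gamma$, and find the same variance term $m\mathfrak R_N$. They assume that all but ${\rm o}(\sqrt N)$ of the copies are independent of the preceding ones. Their aim is to find conditions on $\Gamma$ under which $b$ is estimated about as well as from independent copies.

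We show that almost no condition is needed. Let $\lambda$ be the smallest eigenvalue of $\Gamma$, let $b$ be $\beta$-H\"older with $\beta\geqslant1$, and assume that
\begin{equation}\label{conditioning}
\lambda\geqslant N^{-\gamma}\quad\text{with}\quad 0\leqslant\gamma<\gamma(\beta):=\frac{2\beta^2-1}{2\beta+1}.
\end{equation}
We construct an estimator $\widehat b$ on a compact interval $I$ such that, uniformly in $\Gamma$,
\begin{equation}\label{main_bound}
\sup_{x\in I}\E\big(|\widehat b(x)-b(x)|^2\one_{\Omega_0}\big)\lesssim N^{-\frac{2\beta}{2\beta+1}}.
\end{equation}
Here $\Omega_0$ is an observable event which expresses that a positive fraction of the copies covers $I$. There is no sparsity, decay or factor assumption, and $\mathfrak R_N$ may tend to $1$. Since (\ref{main_bound}) cannot be improved for $\Gamma={\rm Id}$, independence is the worst case. For analytic $b$, the eigenvalue $\lambda$ may be as small as $\exp(-N^c)$. If $\Gamma^{i,i'}=e^{-|i-i'|/N}$ and $\beta>2$, the risk is of order $1/N$ up to logarithms, whereas the whole sample is worth less than two copies for $b_0$. In the autonomous model of \cite{CM23} with unit diffusion coefficient, the rate $\mathfrak R_N^{2\beta/(2\beta+1)}$ is replaced by $N^{-2\beta/(2\beta+1)}+\mathfrak R_N$. Some nondegeneracy of $\Gamma$ is necessary (Proposition \ref{lower_bounds}). We do not claim that $\gamma(\beta)$ is optimal, and we do not know whether invertibility alone suffices for (\ref{main_bound}).

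Two related facts are known. First, for a linear drift, $\Gamma^{-1/2}\X$ has independent components. This invariance is familiar for panel autoregressions (see O'Connell \cite{OC98}). It fails for a nonlinear drift, as pointed out in \cite{CM23}. Second, in regression with an i.i.d. design which is independent of the errors, the dependence between the errors mainly affects the mean of the regression function. See Efromovich \cite{E99} and Yang \cite{Y01}, and see Comte and Neubert \cite{CN26} for errors with one common component. The latter paper is motivated by diffusions with a common noise, and it reports parametric results of Genon-Catalot and Lar\'edo on these. In Model (\ref{model}), the design is generated by the correlated noise itself. It obeys no law of large numbers, and at each time it may be concentrated in a tiny interval.

Our proof rests on the following compensation. Given the preceding copies, the $i$-th one receives a new noise of some size $s_i$. When $s_i$ is small, this noise moves the copy only by $s_i$, but the resulting change of drift is measured with an error which is also of size $s_i$. We turn this into an inequality which holds for all H\"older functions at once. For this we use the small-ball method of Mendelson \cite{Me15} in a martingale form (see Simchowitz et al. \cite{SMTJR18}), with the index of the copy in the role of time. The estimator uses minimax linear weights in the sense of Donoho \cite{D94}. It also uses a device from sequential estimation, which is to stop once a prescribed amount of information is collected (see Liptser and Shiryaev \cite{LS01}, Chapter 17).

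Section \ref{sec_prelim} contains three preliminary results, and Section \ref{sec_examples} describes some correlation matrices. The estimators and their risks are studied in Section \ref{sec_estimators}.
\\
\\
{\bf Notations:}
\begin{enumerate}
\item We fix $t_0\in(0,T)$, $L>0$, $\beta\geqslant1$, $\theta\in(1/2,1)$, and a compact interval $I\ni0$ of length $|I|>0$. We set $\kappa=3-1/\theta\in(1,2)$. The function $b_0$ is $L$-Lipschitz.
\item $\mathcal H_\beta$ is the set of the $\lceil\beta\rceil-1$ times differentiable functions $h:\R\to\R$ such that $h(0)=0$ and
\[
|h^{(p)}(x)-h^{(p)}(y)|\leqslant L|x-y|^{(\beta-p)\wedge1}\quad\text{for integers $0\leqslant p<\beta$ and $|x-y|\leqslant1$}.
\]
These functions are $L$-Lipschitz, and $\mathcal H_\beta$ decreases with $\beta$. We assume that $b\in\mathcal H$, where $\mathcal H$ is a given convex and symmetric subset of $\mathcal H_\beta$.
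\item Unless otherwise stated, $\lambda>0$. The transpose of $y$ is $y^*$, $\one=(1,\dots,1)^*$, $h(\X_t)=(h(X_t^i))_i$, and
\[
\|y\|_\Gamma^2=y^*\Gamma^{-1}y,\qquad\Delta_t(h)=\min_{c\in\R}\|h(\X_t)-c\one\|_\Gamma.
\]
\item Unless otherwise stated, the constants $\mathfrak c_1,\mathfrak c_2,\dots$ and those hidden in $\lesssim$ and $\asymp$ depend only on $(t_0,T,L,I,\theta,\beta)$. They can be taken uniform for $\beta$ in a compact set. They never depend on $N$ or $\Gamma$.
\end{enumerate}

\section{Preliminaries on the copies and on H\"older functions}\label{sec_prelim}
\subsection{The innovations of the copies}
The Gram-Schmidt procedure gives real numbers $\alpha_{i,i'}$, positive numbers $s_i$ and independent standard Brownian motions $W^1,\dots,W^N$ such that
\[
Z^i=\sum_{i'<i}\alpha_{i,i'}Z^{i'}+s_iW^i.
\]
They satisfy $\sqrt\lambda\leqslant s_i\leqslant s_1=1$ and
\begin{equation}\label{cholesky}
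\|y\|_\Gamma^2=\sum_{i=1}^N\frac1{s_i^2}\Big(y_i-\sum_{i'<i}\alpha_{i,i'}y_{i'}\Big)^2\ ;\quad y\in\R^N.
\end{equation}

\begin{proposition}\label{innovations}
Fix $t\in[t_0,T]$ and set $\xi_i=W_t^i/\sqrt t$. There is a filtration $(\mathcal G_i)_{0\leqslant i\leqslant N}$ such that $\xi_i$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$, and $X_t^i=\Psi_i(\xi_i)$, where $\Psi_i$ is a $\mathcal G_{i-1}$-measurable random function satisfying
\[
e^{-LT}\sqrt{t_0}\,s_i\leqslant\frac{\Psi_i(\xi)-\Psi_i(\xi')}{\xi-\xi'}\leqslant e^{LT}\sqrt T\,s_i\ ;\quad\xi\neq\xi'.
\]
\end{proposition}
\begin{proof}
The bridge $\widetilde{\mathbf Z}_u=\mathbf Z_u-(u/t)\mathbf Z_t$ ($u\leqslant t$) is independent of $\mathbf Z_t$, and then of $(\xi_1,\dots,\xi_N)$. Let $\mathcal G_i=\sigma(\widetilde{\mathbf Z},\xi_1,\dots,\xi_i)$. For $y\in\R$, let $X^{i,y}$ solve (\ref{model}) on $[0,t]$ with $Z_u^i$ replaced by $\widetilde Z_u^i+(u/t)y$. The difference $Y=X^{i,y}-X^{i,y'}$ satisfies $Y_0=0$ and $\dot Y_u=\mu_uY_u+(y-y')/t$ with $|\mu_u|\leqslant L$. So,
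\[
\frac{Y_t}{y-y'}=\frac1t\int_0^t\exp\Big(\int_u^t\mu_vdv\Big)du\in[e^{-LT},e^{LT}].
\]
It remains to set $\Psi_i(\xi)=X_t^{i,y}$ with $y=\sum_{i'<i}\alpha_{i,i'}Z_t^{i'}+s_i\sqrt t\,\xi$.
\end{proof}

\subsection{The visited region}
Let $\mathfrak L_t^i(\cdot)$ be the jointly continuous occupation density of $X^i$ on $[t_0,t]$, and let $\ell_i=1\wedge\min_I\mathfrak L_T^i$. For a fixed $\ell\in(0,1]$ and every integer $m\geqslant0$, consider the observable event
\[
\Omega_m=\Big\{\frac1N\sum_{i\,:\,s_i\leqslant2^{-m}}\ell_i\geqslant\ell\Big\}.
\]
The sum defining $\Omega_0$ runs over all the copies.

\begin{proposition}\label{visits}
For every $\Gamma$, $\P(\Omega_0^c)\leqslant2\P(\ell_1<2\ell)$. Moreover, there is $\ell_\star>0$, depending only on $(t_0,T,L,I)$, such that for $\ell\leqslant\ell_\star$,
\[
\P(\Omega_0)\geqslant\ell_\star\quad\text{and}\quad\P(\Omega_0^c)\leqslant\ell_\star^{-2}\mathfrak R_N.
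\]
\end{proposition}
\begin{proof}
On $\Omega_0^c$, more than half of the $\ell_i$'s are smaller than $2\ell$. They have the same distribution, so Markov's inequality gives the first claim.

The Brownian local time is positive in the interior of the range of the path, by the Ray-Knight theorems (see \cite{RY99}, Chapter XI). So $\{\ell_1\geqslant\epsilon\}$ has Wiener measure at least $\epsilon$ for some $\epsilon>0$. The Kullback divergence of the Wiener measure from the law of $X^1$ is at most $D=L^2(T+T^2)$. Then $\P(\ell_1\geqslant\epsilon)\geqslant\exp(-(D+\log2)/\epsilon)$, and $\E(\ell_1)\geqslant2\ell_\star$ for some constant $\ell_\star>0$. Since $\ell_i\leqslant1$, this gives $\P(\Omega_0)\geqslant\ell_\star$.

Finally, $\ell_i=F(Z^i)$ for a single functional $F$. Let $F_p$ be its component in the $p$-th Wiener chaos. By Mehler's formula,
\[
{\rm cov}(\ell_i,\ell_{i'})=\sum_{p\geqslant1}(\Gamma^{i,i'})^p\,\E(F_p^2)\leqslant|\Gamma^{i,i'}|.
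\]
Chebyshev's inequality gives the last claim.
\end{proof}

\begin{remark}
If a single copy covers $I$ with high probability and $\ell$ is small, then $\Omega_0$ has high probability for every $\Gamma$. An event of this kind is needed in (\ref{main_bound}). Indeed, take $b_0=b=0$, $x>0$, $\gamma>0$, and $\Gamma^{i,i'}=1-N^{-\gamma}$ for $i\neq i'$. With a probability bounded away from $0$, no copy exceeds $x/2$, and the data then say nothing on $b(x)$.
\end{remark}

\subsection{H\"older functions}
Let $\varepsilon=\sqrt{\lambda/N}$, and let $\mathcal N\subset\mathcal H$ be a smallest $\varepsilon$-net of $\mathcal H$ for the uniform norm on $[-\log N,\log N]$. We measure the size of $\mathcal H$ by
\[
J=\log|\mathcal N|+\log(N/\lambda).
\]
On a unit interval, the $\varepsilon$-entropy of a $\beta$-H\"older ball is ${\rm O}(\varepsilon^{-1/\beta})$, and that of a bounded set of holomorphic functions on a fixed neighbourhood is ${\rm O}(\log^2(1/\varepsilon))$ (see Kolmogorov and Tikhomirov \cite{KT61}). Apply this to $h-h(n)$ on each interval $[n,n+1]$, and discretize the values $h(n)$. This gives
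\begin{equation}\label{entropy}
J\lesssim(N/\lambda)^{\frac1{2\beta}}\log N\ \text{ if }\mathcal H=\mathcal H_\beta,
\qquad J\lesssim\log^2(N/\lambda)\log N\ \text{ if }\mathcal H=\mathcal A_\beta.
\end{equation}
Here $\mathcal A_\beta$ is the set of the $h\in\mathcal H_\beta$ such that $h'$ has a holomorphic extension to $\{|{\rm Im}|<1\}$ bounded by $L$.

For an interval $D$, let $U$ and $U'$ be independent and uniform on $D$, and set
\[
\omega_D(h,u)=\P(|h(U)-h(U')|>u),\qquad\osc_Dh=\sup_Dh-\inf_Dh.
\]

\begin{proposition}\label{remez}
If $h\in\mathcal H_\beta$, $|D|\leqslant2|I|$, $\eta\in(0,1/2]$ and $\omega_D(h,u)\leqslant\eta$, then
\[
\osc_Dh\lesssim u+(\eta|D|)^\beta.
\]
\end{proposition}
\begin{proof}
By Fubini's theorem, there is $x'\in D$ such that $|h-h(x')|\leqslant u$ on $D$, outside a set of measure at most $\eta|D|$. Let $x\in D$, and let $D'\subset D$ be an interval of length $2\eta|D|$ containing $x$. Let $P$ be the Taylor polynomial of $h-h(x')$ at $x$, of degree $p=\lceil\beta\rceil-1$. Then $|P|\lesssim u+(\eta|D|)^\beta$ on a set $S\subset D'$ with $|S|\geqslant|D'|/2$. The Remez inequality $\sup_{D'}|P|\leqslant(4|D'|/|S|)^p\sup_S|P|$ (see \cite{BE95}, Section 5.1) gives the same bound on $|P(x)|=|h(x)-h(x')|$.
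\end{proof}

\section{Some correlation matrices for Model (\ref{model})}\label{sec_examples}
\subsection{Common factors}\label{ex_factors}
Assume that $\Gamma$ is the sum of a nonnegative definite matrix, of any rank, and of a diagonal matrix with entries at least $N^{-\gamma}$. Then $\lambda\geqslant N^{-\gamma}$. This describes assets exposed to any number of common risks, with an individual risk which may vanish as $N\to\infty$. In general, $\mathfrak R_N$ does not tend to $0$.

\subsection{Long memory between the copies}\label{ex_memory}
Let $\Gamma$ be the correlation matrix of $N$ consecutive values of a fractional Gaussian noise of Hurst parameter $H\in(1/2,1)$. Its entries decay like those obtained in \cite{M25}, Section 3.2, by cutting a long path into pieces. They are positive and their sum is $N^{2H}$, so $\mathfrak R_N=N^{2H-2}$. The spectral density is bounded below, so $\lambda$ is bounded below by a constant depending only on $H$.

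\subsection{Copies sampled densely in space}\label{ex_infill}
Let $\Gamma^{i,i'}=e^{-|i-i'|/N}$. The copies are attached to $N$ sites of $[0,1]$, and the range of the correlations is the whole interval. This is the correlation matrix of an autoregressive sequence, and
\[
s_i^2=1-e^{-2/N}\leqslant\frac2N\quad(i\geqslant2),\qquad\lambda\geqslant\tanh\frac1{2N}\geqslant\frac1{3N}.
\]
By (\ref{cholesky}), $\|\one\|_\Gamma^2=1+(N-1)\tanh(1/(2N))\leqslant3/2$. So $b_0$ has no consistent estimator, even if $b=0$ is known.

\section{Nonparametric estimators of $b$}\label{sec_estimators}
We sort the copies by the size of their innovation. Let $K=\lfloor\log_2(\lambda^{-1/2})\rfloor$ and
\[
G_k=\{i:2^{-k-1}<s_i\leqslant2^{-k}\}\ ;\quad k=0,\dots,K.
\]
These sets form a partition of $\{1,\dots,N\}$.
\\
\\
{\bf Notation.} At level $k$, we write $s=2^{-k}$ and $d=|I|s$. We cut $I$ into consecutive cells $C_1,\dots,C_{2^k}$ of length $d$, and add a cell $C_{2^k+1}$ of length $d$ on the right. The mean of $h$ on $C_j$ is $\overline h_j$. For $j\leqslant2^k$, we set
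\[
D_j=C_j\cup C_{j+1},\qquad\omega_j=\omega_{D_j},\qquad q_j(t)=\frac1N\#\{i\in G_k:X_t^i\in C_j\}.
\]
The dependence on $k$ is left implicit. Note that $\sum_jq_j(t)\leqslant1$.

\subsection{An information inequality}
The quantity $\Delta_t(h)^2$ is the information per unit of time against the perturbation $h$ of $b$, when $b_0$ is unknown. We show that it controls the variations of $h$ on the occupied cells. We begin with a single function. The following bound does not involve $\lambda$.

\begin{proposition}\label{small_ball}
Fix $t\in[t_0,T]$, a level $k$, a Borel function $g:\R\to\R$ and $u,\zeta>0$. With probability at least $1-2e^{-\zeta}$,
\[
\sum_jq_j(t)\,\omega_j(g,u)^\theta\lesssim\Big(\frac{s^2\|g(\X_t)\|_\Gamma^2}{Nu^2}+\frac\zeta N\Big)^\theta.
\]
\end{proposition}
\begin{proof}
We may assume that $\zeta\leqslant N$. With the notation of Proposition \ref{innovations}, let $\E_i=\E(\cdot|\mathcal G_{i-1})$. Let $f$ be equal to $\omega_j(g,u)$ on $C_j$ for $j\leqslant2^k$, and to $0$ outside $I$. For $i\in G_k$, set
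\[
c_i=\sum_{i'<i}\alpha_{i,i'}g(X_t^{i'})\quad\text{and}\quad F_i=\one_{|g(X_t^i)-c_i|>u/2}.
\]
The variable $c_i$ is $\mathcal G_{i-1}$-measurable. By (\ref{cholesky}),
\begin{equation}\label{count}
\sum_{i\in G_k}F_i\leqslant\frac{4s^2}{u^2}\|g(\X_t)\|_\Gamma^2.
\end{equation}
{\bf Step 1 (one copy).} Let $i\in G_k$, and let $\varphi$ be the standard Gaussian density. By Proposition \ref{innovations}, the density of $X_t^i$ given $\mathcal G_{i-1}$ is comparable to $\pi_i=s^{-1}\varphi\circ\Psi_i^{-1}$, up to constant factors. Moreover, $\osc_{D_j}\Psi_i^{-1}\leqslant\mathfrak c_1$. Hence,
\[
\inf_{D_j}\pi_i\gtrsim\pi_i(x)e^{-\mathfrak c_1|\Psi_i^{-1}(x)|}\ ;\quad x\in C_j.
\]
Whatever the value of $c_i$, the triangle inequality gives
\[
|\{x\in D_j:|g(x)-c_i|>u/2\}|\geqslant\tfrac12\omega_j(g,u)|D_j|=\omega_j(g,u)|C_j|.
\]
Each point lies in at most two of the $D_j$'s. Therefore,
\[
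\E_i(F_i)\gtrsim\sum_j\omega_j(g,u)\int_{C_j}\pi_i(x)e^{-\mathfrak c_1|\Psi_i^{-1}(x)|}dx
\gtrsim\E_i\big(f(X_t^i)e^{-\mathfrak c_1|\xi_i|}\big).
\]
By H\"older's inequality,
\begin{equation}\label{one_copy}
\E_i\big(f(X_t^i)^\theta\big)\leqslant
\E_i\big(f(X_t^i)e^{-\mathfrak c_1|\xi_i|}\big)^\theta\,
\E\big(e^{\frac{\theta\mathfrak c_1}{1-\theta}|\xi_i|}\big)^{1-\theta}\lesssim\E_i(F_i)^\theta.
\end{equation}
{\bf Step 2 (summation).} Let $(Y_i)$ be an adapted sequence with values in $[0,1]$. Since $e^y\leqslant1+2y$ and $e^{-y}\leqslant1-y/2$ on $[0,1]$, both $\exp(\sum_i(Y_i-2\E_iY_i))$ and $\exp(\sum_i(\frac12\E_iY_i-Y_i))$ have expectation at most $1$. So, each of the inequalities
\[
\sum_iY_i\leqslant2\sum_i\E_i(Y_i)+\zeta\quad\text{and}\quad\sum_i\E_i(Y_i)\leqslant2\sum_iY_i+2\zeta
\]
fails with probability at most $e^{-\zeta}$. Apply the first one to $f(X_t^i)^\theta$ and the second one to $F_i$, with $Y_i=0$ for $i\notin G_k$. By (\ref{one_copy}) and Jensen's inequality,
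\[
\frac1N\sum_{i\in G_k}f(X_t^i)^\theta
\lesssim\Big(\frac1N\sum_{i\in G_k}\E_i(F_i)\Big)^\theta+\frac\zeta N
\lesssim\Big(\frac1N\sum_{i\in G_k}F_i+\frac\zeta N\Big)^\theta.
\]
The left-hand side is $\sum_jq_j(t)\omega_j(g,u)^\theta$, and (\ref{count}) ends the proof.
\end{proof}

The next result holds for all $h\in\mathcal H$ simultaneously. Its first inequality links neighbouring cells, and its second one goes down to a scale $\delta$ inside a cell.

\begin{theorem}\label{information}
For every $t\in[t_0,T]$, there is an event $\Xi_t$, defined by a Borel condition on $\X_t$ which does not depend on $t$, such that $\P(\Xi_t^c)\lesssim N^{-3}$ and the following holds on $\Xi_t$. For all $k\leqslant K$ and $h\in\mathcal H$,
\begin{equation}\label{between}
\sum_j\frac{q_j(t)}s|\overline h_{j+1}-\overline h_j|\lesssim\frac{1+\Delta_t(h)}{\sqrt N}+\Big(\frac JN\Big)^\theta,
\end{equation}
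and for all $j\leqslant2^k$ and $\delta\in(0,s]$,
\begin{equation}\label{within}
\frac{q_j(t)}s\osc_{C_j}h\lesssim
(1+\Delta_t(h))\,q_j(t)^{1-\frac1{2\theta}}\sqrt{\frac s{N\delta}}+\frac{q_j(t)}s\delta^\beta+\Big(\frac JN\Big)^\theta.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $N$ is so large that $A=\log N\geqslant2|I|$. We write $q_j=q_j(t)$ and $\overline\Delta=1+\Delta_t(h)$.
\\
\\
{\bf Step 1 (uniformity).} We construct $\Xi_t$ such that, on this event,
\begin{equation}\label{uniform}
\sum_jq_j\,\omega_j(h,sv)^\theta\leqslant\Big[\mathfrak c_2\Big(\frac{\overline\Delta^2}{Nv^2}+\frac JN\Big)\Big]^\theta
\quad\text{for all $k\leqslant K$, $h\in\mathcal H$, $v>0$},
\end{equation}
with $\mathfrak c_2\geqslant1$. Consider the triples $(k,g,u)$ such that
\begin{itemize}
\item $g=\widetilde h-c$ with $\widetilde h\in\mathcal N$, $c\in\varepsilon\mathbb Z$ and $|c|\leqslant LA/\varepsilon$;
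\item $k\leqslant K$, and $u=s2^p/\sqrt N\leqslant2L|I|s$ with an integer $p\geqslant0$.
\end{itemize}
The logarithm of their number is ${\rm O}(J)$. Let $\zeta$ be a large enough constant multiple of $J$. Let $\Xi_t$ be the event on which $\max_i|X_t^i|\leqslant A$ and the inequality of Proposition \ref{small_ball} holds for all these triples. By Gr\"onwall's lemma, $|X_t^i|\leqslant e^{LT}(LT+\sup_{[0,T]}|Z^i|)$. So a union bound gives $\P(\Xi_t^c)\lesssim N^{-3}$.

Inequality (\ref{uniform}) is trivial if $v<4/\sqrt N$, and its left-hand side vanishes if $v\geqslant2L|I|$. In the remaining case, there is an admissible $u\in(sv/4,sv/2]$. Let $c_\star$ attain the minimum defining $\Delta_t(h)$. Since $\|\one\|_\Gamma\geqslant1$ by (\ref{cholesky}), on $\Xi_t$,
\[
|c_\star|\leqslant\|c_\star\one\|_\Gamma\leqslant\|h(\X_t)\|_\Gamma\leqslant LA\sqrt{N/\lambda}=LA/\varepsilon.
\]
So there is an admissible $g$ with $|g-(h-c_\star)|\leqslant2\varepsilon$ on $[-A,A]$, whose increments on this interval differ from those of $h$ by at most $2\varepsilon$. Then $\|g(\X_t)\|_\Gamma\leqslant\Delta_t(h)+2$. Moreover, $s\geqslant\sqrt\lambda$ gives $2\varepsilon\leqslant2s/\sqrt N\leqslant sv/2$, so that $\omega_j(h,sv)\leqslant\omega_j(g,u)$. This proves (\ref{uniform}).
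\\
\\
{\bf Step 2 (neighbouring cells).} Two independent uniform points of $D_j$ fall in different cells with probability $1/2$. Thus,
\[
|\overline h_{j+1}-\overline h_j|\leqslant2\int_0^\infty\omega_j(h,u)du=2s\int_0^{2L|I|}\omega_j(h,sv)dv.
\]
Since $\omega_j\leqslant\omega_j^\theta\leqslant1$, (\ref{uniform}) bounds the left-hand side of (\ref{between}) by a constant times
\[
\int_0^\infty1\wedge\Big(\frac{\overline\Delta^2}{Nv^2}\Big)^\theta dv+\Big(\frac JN\Big)^\theta
=\frac{2\theta}{2\theta-1}\cdot\frac{\overline\Delta}{\sqrt N}+\Big(\frac JN\Big)^\theta.
\]
{\bf Step 3 (inside a cell).} Assume that $q_j>0$, and set
\[
v=\overline\Delta\,q_j^{-\frac1{2\theta}}\sqrt{\frac{4\mathfrak c_2s}{N\delta}}\quad\text{and}\quad y=\mathfrak c_2\,q_j^{-\frac1\theta}\frac JN.
\]
The $j$-th term of (\ref{uniform}) gives $\omega_j(h,sv)\leqslant\delta/(4s)+y$. If $y\leqslant1/4$, Proposition \ref{remez} yields
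\[
\osc_{C_j}h\lesssim sv+\delta^\beta+(sy)^\beta\leqslant sv+\delta^\beta+sy^\theta.
\]
If $y>1/4$, then $\osc_{C_j}h\leqslant L|I|s\lesssim sy^\theta$. In both cases, multiplying by $q_j/s$ gives (\ref{within}).
\end{proof}

\subsection{The estimator and its risk}\label{sec_definition}
At a given time, the copies may occupy only a few cells. So we write $b(x)-b(0)$ as a sum of increments between neighbouring cells, and estimate each increment while its cell is occupied.

Fix a level $k$. Let $a_k=\ell/(2(k+1)^2)$ and
\[
\psi_j(t)=\frac{q_j(t)}d\,\one\Big\{\int_{t_0}^tq_j(u)du<a_kd\Big\},\qquad
E_k=\bigcap_{j\leqslant2^k}\Big\{\int_{t_0}^Tq_j(u)du\geqslant a_kd\Big\}.
\]
Then $\int_{t_0}^T\psi_j(t)dt\leqslant a_k$, with equality on $E_k$. For $x\in I$, let $j(x)$ be the index of the cell containing $x$, and set
\[
\Lambda_t^x(h)=\sum_{j<j(x)}\psi_j(t)(\overline h_{j+1}-\overline h_j)+\psi_{j(x)}(t)(h(x)-\overline h_{j(x)}),
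\qquad\Lambda_t=\Lambda_t^x-\Lambda_t^0.
\]
For $h\in\mathcal H$ we have $|\Lambda_t(h)|\leqslant2L$. After integration in time, the sums telescope:
\begin{equation}\label{telescope}
\int_{t_0}^T\Lambda_t(h)dt=a_kh(x)\quad\text{on }E_k.
\end{equation}
Given a parameter $z\geqslant1$, consider
\[
r_k=\Big(\frac{zs^\kappa}N\Big)^{\frac\beta{2\beta+1}}+\Big(\frac zN\Big)^{\frac12}+\Big(\frac JN\Big)^\theta,
\qquad B_t(w)=\sup_{h\in\mathcal H}|w^*h(\X_t)-\Lambda_t(h)|,
\]
and the weights
\begin{equation}\label{weights}
w_t=\underset{w\in\R^N,\ w^*\one=0}{\rm argmin}\ \{z\,w^*\Gamma w+r_kB_t(w)\}.
\end{equation}
The objective function is strictly convex and coercive, and it is continuous in $(w,\X_t,\psi(t))$. So $w_t$ is unique and progressively measurable. Comparison with $w=0$ shows that it is bounded. We define
\[
\widehat b_k(x)=\frac1{a_k}\int_{t_0}^Tw_t^*d\X_t.
\]
Finally, $\widehat b(x)$ is $\widehat b_k(x)$ for the largest $k\leqslant K$ such that $E_k$ holds, truncated to $[-L|I|,L|I|]$. If there is no such $k$, then $\widehat b(x)=0$.

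\begin{proposition}\label{one_level}
There is an event $\Xi$ with $\P(\Xi^c)\lesssim N^{-2}$ such that, for all $k\leqslant K$, $x\in I$ and $z,u\geqslant1$,
\[
\P\big(\Xi\cap E_k\cap\{a_k|\widehat b_k(x)-b(x)|>\mathfrak c_3ur_k\}\big)\leqslant2e^{-zu^2}.
\]
\end{proposition}
\begin{proof}
Let $\Xi=\{\int_{t_0}^T\one_{\Xi_t^c}dt\leqslant1/N\}$. By Markov's inequality, $\P(\Xi^c)\lesssim N^{-2}$.
\\
\\
{\bf Step 1.} Let $\delta=s\wedge(zs^\kappa/N)^{1/(2\beta+1)}$ and $\chi_t=\psi_{j(0)}(t)+\psi_{j(x)}(t)$. Each $\psi_j(t)$ equals $0$ or $q_j(t)/d$. So, by Theorem \ref{information}, on $\Xi_t$,
\begin{equation}\label{dual}
|\Lambda_t(h)|\leqslant\sigma_t\Delta_t(h)+\rho_t\ ;\quad h\in\mathcal H,
\end{equation}
where
\[
\sigma_t=\frac{\mathfrak c_4}{\sqrt N}\Big(1+(s\chi_t)^{1-\frac1{2\theta}}\sqrt{\frac s\delta}\Big)
\quad\text{and}\quad
\rho_t=\sigma_t+\mathfrak c_4\Big(\chi_t\delta^\beta+\Big(\frac JN\Big)^\theta\Big).
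\]
We have $\int_{t_0}^T\chi_tdt\leqslant2a_k\leqslant1$ and $2-1/\theta=\kappa-1\in(0,1)$. By Jensen's inequality and the choice of $\delta$,
\begin{equation}\label{integrated}
z\int_{t_0}^T\sigma_t^2dt\lesssim\frac zN\Big(1+\frac{s^\kappa}\delta\Big)\lesssim r_k^2,
\quad\text{and then}\quad\int_{t_0}^T\rho_tdt\lesssim r_k.
\end{equation}
{\bf Step 2.} Let $\mathcal W=\{w\in\R^N:w^*\one=0,\ w^*\Gamma w\leqslant\sigma_t^2\}$. Then $\max_{w\in\mathcal W}w^*h(\X_t)=\sigma_t\Delta_t(h)$. Apply the minimax theorem to $\mathcal W$ and to the closure of the bounded convex set $\{(h(\X_t),\Lambda_t(h)):h\in\mathcal H\}\subset\R^{N+1}$. Since $\mathcal H$ is symmetric, (\ref{dual}) gives, on $\Xi_t$,
\[
\min_{w\in\mathcal W}B_t(w)=\sup_{h\in\mathcal H}\{\Lambda_t(h)-\sigma_t\Delta_t(h)\}\leqslant\rho_t.
\]
So the minimum in (\ref{weights}) is at most $z\sigma_t^2+r_k\rho_t$ on $\Xi_t$. It is at most $2Lr_k$ everywhere. By (\ref{integrated}), and since $r_k\geqslant1/N$, on $\Xi$,
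\begin{equation}\label{bias_variance}
\int_{t_0}^Tw_t^*\Gamma w_tdt\lesssim\frac{r_k^2}z\quad\text{and}\quad\int_{t_0}^TB_t(w_t)dt\lesssim r_k.
\end{equation}
{\bf Step 3 (conclusion).} The constraint $w_t^*\one=0$ removes $b_0$. By (\ref{telescope}), on $E_k$,
\[
a_k(\widehat b_k(x)-b(x))=\int_{t_0}^T(w_t^*b(\X_t)-\Lambda_t(b))dt+M_T
\quad\text{with}\quad M=\int_{t_0}^\cdot w_t^*d\mathbf Z_t.
\]
On $\Xi$, (\ref{bias_variance}) shows that the first term is ${\rm O}(r_k)$ and that $\langle M\rangle_T\lesssim r_k^2/z$. The result follows from the exponential inequality $\P(|M_T|>y,\langle M\rangle_T\leqslant V)\leqslant2e^{-y^2/(2V)}$.
\end{proof}

We now state the main risk bound. It holds for every invertible correlation matrix.

\begin{theorem}\label{main}
Take $z=1$. For every $x\in I$ and every integer $m\geqslant0$,
\[
\E\big(|\widehat b(x)-b(x)|^2\one_{\Omega_m}\big)\lesssim
\frac{(m+1)^4}{\ell^2}\Big(\frac{2^{-\kappa m}}N\Big)^{\frac{2\beta}{2\beta+1}}
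+\frac{\log^5(e/\lambda)}{\ell^2}\Big(\frac1N+\Big(\frac JN\Big)^{2\theta}\Big).
\]
\end{theorem}
\begin{proof}
Since $\sum_ka_k<\ell$, on $\Omega_m$ there is $k\in\{m,\dots,K\}$ such that $N^{-1}\sum_{i\in G_k}\ell_i\geqslant a_k$. For this $k$ and every $j\leqslant2^k$, the occupation times formula gives
\[
\int_{t_0}^Tq_j(t)dt=\frac1N\sum_{i\in G_k}\int_{C_j}\mathfrak L_T^i(y)dy\geqslant a_kd.
\]
So $E_k$ holds, and the selected level is at least $m$. The truncation does not increase the error, because $|b(x)|\leqslant L|I|$. By Proposition \ref{one_level},
\[
\E\big(|\widehat b(x)-b(x)|^2\one_{\Omega_m}\big)\lesssim\P(\Xi^c)+\sum_{k=m}^K\frac{r_k^2}{a_k^2}
\lesssim\frac1{N^2}+\frac1{\ell^2}\sum_{k=m}^K(k+1)^4r_k^2.
\]
The first term of $r_k$ decreases geometrically in $k$, the others do not depend on $k$, and $K+1\lesssim\log(e/\lambda)$. This gives the result.
\end{proof}

\begin{corollary}\label{iid_rate}
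Assume one of the following conditions:
\begin{enumerate}
\item $\mathcal H=\mathcal H_\beta$, (\ref{conditioning}) holds, and $\theta$ is close enough to $1$.
\item $\mathcal H=\mathcal A_\beta$, $\lambda\geqslant\exp(-N^{1/(10\beta+5)})$, and $\theta=3/4$.
\end{enumerate}
Then, with a constant which may also depend on $\gamma$,
\[
\sup_{x\in I}\E\big(|\widehat b(x)-b(x)|^2\one_{\Omega_0}\big)\lesssim\ell^{-2}N^{-\frac{2\beta}{2\beta+1}}.
\]
\end{corollary}
\begin{proof}
The inequality $\gamma<\gamma(\beta)$ is equivalent to $1-\frac{1+\gamma}{2\beta}>\frac\beta{2\beta+1}$. So, for $\theta$ close to $1$,
\begin{equation}\label{theta}
\theta\Big(1-\frac{1+\gamma}{2\beta}\Big)>\frac\beta{2\beta+1}.
\end{equation}
By (\ref{entropy}), the second term in Theorem \ref{main} is then negligible. Under the second condition, $J\lesssim N^{2/15}\log N$, so $(J/N)^{3/2}\lesssim1/N$. Moreover, $\log^5(e/\lambda)\lesssim N^{1/(2\beta+1)}$.
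\end{proof}

\begin{remark}\label{extensions}
Corollary \ref{iid_rate} applies to two further situations.
\begin{enumerate}
\item Let $\Gamma$ be any correlation matrix, possibly singular, with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_N$. For every $n\leqslant N$, some $n$ copies have a correlation matrix whose eigenvalues are at least $\lambda_n/(nN)$, and one can keep only these copies. This is the classical maximal volume argument. Let $V$ be the $N\times n$ matrix of the first $n$ orthonormal eigenvectors, and let $V_S$ be an $n\times n$ submatrix with the largest absolute determinant. By Cramer's rule, the entries of $VV_S^{-1}$ lie in $[-1,1]$. So $\|V_S^{-1}\|_{\rm op}^2\leqslant nN$, and $\Gamma_{S,S}\succeq\lambda_nV_SV_S^*$ gives the claim.
\item Let $dY_t^i=\mu(Y_t^i)dt+\sigma(Y_t^i)dZ_t^i$ with $Y_0^i=y_0$ and a known positive $\sigma\in C^1$. Let $F=\int_{y_0}^\cdot1/\sigma$. Then $X^i=F(Y^i)$ has unit diffusion coefficient and drift $(\mu/\sigma-\sigma'/2)\circ F^{-1}$. The results apply when this drift, minus its value at $0$, belongs to $\mathcal H_\beta$.
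\end{enumerate}
\end{remark}

\subsection{An adaptive estimator}
The smoothness can be selected by Lepski's method \cite{L91}. Fix $1\leqslant\beta_0<\beta_1$, and assume that $\lambda\geqslant N^{-\gamma}$ with $0\leqslant\gamma<\gamma(\beta_0)$. Since $\gamma(\cdot)$ is increasing, we can choose $\theta$ such that (\ref{theta}) holds on $[\beta_0,\beta_1]$. Let
\[
\mathcal B=[\beta_0,\beta_1]\cap\Big(\beta_0+\frac{\mathbb N}{\log N}\Big)\quad\text{and}\quad v(\alpha)=\Big(\frac{\log N}N\Big)^{\frac\alpha{2\alpha+1}}.
\]
For $\alpha\in\mathcal B$, compute the estimator of Section \ref{sec_definition} with the smoothness $\alpha$, $\mathcal H=\mathcal H_\alpha$ and $z=1\vee\log N$, on the regular grid of $I$ with $N+1$ points. Let $\widetilde b_\alpha$ be its linear interpolation. With $\|.\|_\infty$ the uniform norm on $I$, set
\[
\widehat\alpha=\max\{\alpha\in\mathcal B:\|\widetilde b_\alpha-\widetilde b_{\alpha'}\|_\infty\leqslant2\mathfrak c_{\rm cal}v(\alpha')\text{ for all $\alpha'\leqslant\alpha$ in $\mathcal B$}\}.
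\]

\begin{theorem}\label{adaptive}
Let $\mathfrak c_{\rm cal}\geqslant1$ be large enough, depending only on $(t_0,T,L,I,\theta,\beta_0,\beta_1,\gamma,\ell)$. For every $\beta\in[\beta_0,\beta_1]$ and $b\in\mathcal H_\beta$,
\[
\E\big(\|\widetilde b_{\widehat\alpha}-b\|_\infty^2\one_{\Omega_0}\big)\lesssim\mathfrak c_{\rm cal}^2\Big(\frac{\log N}N\Big)^{\frac{2\beta}{2\beta+1}}.
\]
\end{theorem}
\begin{proof}
Let $\alpha_\star=\max(\mathcal B\cap[\beta_0,\beta])$. Then $v(\alpha_\star)\lesssim v(\beta)$, and $b\in\mathcal H_\alpha$ for $\alpha\leqslant\alpha_\star$. Apply Proposition \ref{one_level} with $u=2$ to all these $\alpha\in\mathcal B$, all the levels and all the grid points. By (\ref{entropy}) and (\ref{theta}), $\max_kr_k/a_k$ is at most a constant times $v(\alpha)/\ell$. The interpolation adds at most $L|I|/N$ to the error. So on $\Omega_0$, outside an event of probability ${\rm O}(1/N)$,
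\[
\|\widetilde b_\alpha-b\|_\infty\leqslant\mathfrak c_{\rm cal}v(\alpha)\quad\text{for all $\alpha\leqslant\alpha_\star$ in $\mathcal B$}.
\]
Since $v$ decreases, this implies $\widehat\alpha\geqslant\alpha_\star$, and then $\|\widetilde b_{\widehat\alpha}-b\|_\infty\leqslant3\mathfrak c_{\rm cal}v(\alpha_\star)$. On the exceptional event, the error is at most $2L|I|$.
\end{proof}

\subsection{Lower bounds}
In this section $b_0=0$ is known, and $\P_b$ is the distribution of the observations. The infima are taken over all the estimators.

\begin{proposition}\label{lower_bounds}
Fix $x\in I\setminus\{0\}$ and $p\in(0,1]$. The constants below may also depend on $x$ and $p$.
\begin{enumerate}
\item For every invertible $\Gamma$ and every observable event $E$ with $\P_0(E)\geqslant p$,
\[
\inf_{\widehat b}\sup_{b\in\mathcal H_\beta}\E_b\big(|\widehat b(x)-b(x)|^2\one_E\big)\gtrsim\Big(\frac\lambda N\Big)^{\frac{2\beta}{2\beta+1}}+\frac1N.
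\]
\item Let $\Gamma$ be any correlation matrix, and restrict the supremum to the linear functions of $\mathcal H_\beta$. Then the same minimax risk is at least of order $1/{\rm rank}(\Gamma)$. If the copies are only recorded at $n$ given times, with independent $\mathcal N(0,\tau^2)$ errors, it is at least of order
\[
\Big(1+\sum_{i=1}^N1\wedge\frac{n\lambda_i}{\tau^2}\Big)^{-1}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $h\in\mathcal H_\beta$ satisfies ${\rm KL}(\P_0,\P_h)\leqslant p^2/2$. By Pinsker's inequality, $(\P_0\wedge\P_h)(E)\geqslant p/2$. So the sum of the risks at $0$ and at $h$ is at least $p\,h(x)^2/4$. It remains to choose $h$.

For the first claim, Girsanov's theorem gives
\[
{\rm KL}(\P_0,\P_h)=\frac12\int_0^T\E(\|h(\mathbf Z_t)\|_\Gamma^2)dt\lesssim\frac N\lambda\int_\R h(y)^2dy.
\]
Let $\phi$ be a smooth function supported in $(-|x|,|x|)$ with $\phi(0)=1$. Take $h=\epsilon\delta^\beta\phi((\cdot-x)/\delta)$, where $\delta=(\lambda/N)^{1/(2\beta+1)}$ and $\epsilon$ is a small constant. This gives the first term. The term $1/N$ follows from the second claim.

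Now take $h(y)=\vartheta y$ with $0\leqslant\vartheta\leqslant L$. In an orthonormal eigenbasis of $\Gamma$, the coordinates of $\X$ are $\sqrt{\lambda_i}\,U^{i,\vartheta}$, where $dU^{i,\vartheta}=\vartheta U^{i,\vartheta}dt+dB^i$ and the $B^i$'s are independent Brownian motions. The rotated recording errors are still independent. The $i$-th coordinate contributes at most $\vartheta^2T^2/4$ to the divergence, and nothing if $\lambda_i=0$. With recording errors, the convexity of the divergence also bounds this contribution by
\[
\frac{n\lambda_i}{2\tau^2}\sup_{t\leqslant T}\E(|U_t^{i,\vartheta}-U_t^{i,0}|^2)\lesssim\vartheta^2\,\frac{n\lambda_i}{\tau^2}.
\]
We conclude by taking for $\vartheta^2$ a small multiple of the claimed bound.
\end{proof}

By the second claim, eigenvalues which are smaller than every power of $N$ carry no information on the slope when the data have a polynomial size and precision. A polynomial threshold on the eigenvalues, as in (\ref{conditioning}) and Remark \ref{extensions}.(1), is therefore natural. The first claim gives the statement in the title.

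\begin{corollary}\label{worst_case}
Fix $x\in I\setminus\{0\}$, $\ell\leqslant\ell_\star$ and $0\leqslant\gamma<\gamma(\beta)$. Let $\mathcal R(\Gamma)$ be the minimax value of $\E(|\widehat b(x)-b(x)|^2\one_{\Omega_0})$, over $b\in\mathcal H_\beta$ and the $L$-Lipschitz functions $b_0$. With constants which do not depend on $N$,
\[
\sup_{\Gamma\,:\,\lambda\geqslant N^{-\gamma}}\mathcal R(\Gamma)\asymp\mathcal R({\rm Id})\asymp N^{-\frac{2\beta}{2\beta+1}}.
\]
\end{corollary}
\begin{proof}
The upper bound is Corollary \ref{iid_rate}. The lower bound on $\mathcal R({\rm Id})$ is Proposition \ref{lower_bounds}.(1) with $E=\Omega_0$, which applies with $p=\ell_\star$ by Proposition \ref{visits}.
\end{proof}

\subsection{Back to the matrices of Section \ref{sec_examples}}
We first consider the autonomous model $dX_t^i=\texttt b(X_t^i)dt+dZ_t^i$, where $\texttt b=c+b$ with $|c|\leqslant L$ and $b\in\mathcal H_\beta$. This is Model (\ref{model}) with $b_0(t)=ct$. The next bound includes the constant $c$, and it is not restricted to an event.

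\begin{corollary}\label{autonomous}
Under the condition (\ref{conditioning}), there is an estimator $\widehat{\tt b}$ such that
\[
\sup_{x\in I}\E(|\widehat{\tt b}(x)-{\tt b}(x)|^2)\lesssim N^{-\frac{2\beta}{2\beta+1}}+\mathfrak R_N,
\]
with a constant which may also depend on $\gamma$.
\end{corollary}
\begin{proof}
Take $\ell=\ell_\star$ and a jointly measurable version of $\widehat b$. Let $g_t^i=\one\{X_t^i\in I,\ \mathfrak L_t^i(X_t^i)\leqslant1\}$. Set $\widehat c=0$ on $\Omega_0^c$, and on $\Omega_0$,
\[
\widehat c=\frac{\sum_i\int_{t_0}^Tg_t^i(dX_t^i-\widehat b(X_t^i)dt)}{\sum_i\int_{t_0}^Tg_t^idt}.
\]
By the occupation times formula for time-dependent functions (see \cite{RY99}, Chapter VI), for every bounded Borel function $f$,
\[
\int_{t_0}^Tg_t^if(X_t^i)dt=\int_If(y)(1\wedge\mathfrak L_T^i(y))dy.
\]
So on $\Omega_0$ the denominator is at least $N\ell|I|$, and
\[
\ell|I|\cdot|\widehat c-c|\leqslant\int_I|\widehat b(y)-b(y)|dy+\Big|\frac1N\sum_{i=1}^N\int_{t_0}^Tg_t^idZ_t^i\Big|.
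\]
The second moment of the last term is at most $T\mathfrak R_N$. Let $\widehat{\tt b}=\widehat c+\widehat b$. Corollary \ref{iid_rate} bounds its risk on $\Omega_0$. On $\Omega_0^c$ its error is bounded, and $\P(\Omega_0^c)\lesssim\mathfrak R_N$ by Proposition \ref{visits}.
\end{proof}

For the common factors of Section \ref{ex_factors} with $\gamma<\gamma(\beta)$, Corollary \ref{iid_rate} gives the rate of independent copies, whatever the number of factors.

For the long memory matrix of Section \ref{ex_memory}, Corollary \ref{autonomous} gives the rate $N^{-2\beta/(2\beta+1)}+N^{2H-2}$ for the whole drift. So the dependence costs nothing as long as $2-2H\geqslant2\beta/(2\beta+1)$. A variance term $m\mathfrak R_N$ would only give $N^{-(2-2H)2\beta/(2\beta+1)}$.

For the matrix of Section \ref{ex_infill}, the dependence improves the rate.

\begin{corollary}\label{infill}
Let $\Gamma^{i,i'}=e^{-|i-i'|/N}$, $\mathcal H=\mathcal H_\beta$ with $\beta>2$, and $E=\{N^{-1}\sum_{i\geqslant2}\ell_i\geqslant\ell\}$. If $2\theta(1-1/\beta)>1$, then
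\[
\sup_{x\in I}\E\big(|\widehat b(x)-b(x)|^2\one_E\big)\lesssim\frac{\log^5N}{\ell^2N}.
\]
\end{corollary}
\begin{proof}
Let $m=\lfloor\log_2\sqrt{N/2}\rfloor$. Then $s_i\leqslant2^{-m}$ for $i\geqslant2$, so $E\subset\Omega_m$. Since $\kappa>1$, we have $(2^{-\kappa m}/N)^{2\beta/(2\beta+1)}\lesssim N^{-3\beta/(2\beta+1)}\leqslant1/N$. By (\ref{entropy}), $J\lesssim N^{1/\beta}\log N$, and then $(J/N)^{2\theta}\lesssim1/N$. Theorem \ref{main} gives the result.
\end{proof}

For $\ell\leqslant\ell_\star$, this rate is optimal up to the logarithmic factor, by Proposition \ref{lower_bounds}. It is polynomially faster than the minimax rate for $N$ independent copies, although the same data do not determine $b_0$ consistently.

\end{document}
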